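\documentclass[10pt]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[left=3cm,right=3cm,top=2.5cm,bottom=3cm]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}{Assumption}

\newcommand{\cA}{\mathcal{A}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cJ}{\mathcal{J}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\p}{\mathbb{P}}
\newcommand{\I}{\mathbb{I}}
\newcommand{\bnu}{\bar\nu}
\newcommand{\eps}{\varepsilon}

\title[An index solution of the dual dividend problem]{An Index Solution of the Optimal Dividend Problem in Surplus-Dependent Dual Models}
\author{Claude}
\date{Autonomous unpublished manuscript}
\subjclass[2020]{93E20, 60J76, 91G05}

\begin{document}

\begin{abstract}
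We solve de Finetti's dividend problem for a surplus without negative jumps whose mean drift $\mu$, volatility and jump measure all depend on the current level. We assume local conditions of Lipschitz type, that the surplus can move downwards from every level, and that $\mu(x)-qx\to-\infty$, where $q>0$ is the discount rate. Strategies are understood in the weak sense. No concavity, monotonicity or ellipticity is required. The value function is given by one equation of Volterra type and one scalar root. There is a single locally Lipschitz index, of Gittins type, such that for every payment at ruin it is optimal to retain the surplus on a superlevel set of the index and to pay dividends elsewhere. The number of bands is finite for almost every payment at ruin. In the compound Poisson dual model it is always finite for analytic costs and phase-type gains, and it can be infinite for smooth costs.

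\vspace{3mm}
\noindent {\sc Keywords.} Dividends $\star$ dual model $\star$ singular control $\star$ band strategy $\star$ Gittins index $\star$ Volterra equation
\end{abstract}

\maketitle
\tableofcontents

\section{Introduction}

De Finetti \cite{dF} proposed to value a risky business by the largest expected discounted amount of dividends that it can pay before ruin. The simplest rule is a barrier strategy, which pays out whatever exceeds a fixed level. In the Cram\'er--Lundberg model it must in general be replaced by a band strategy; see Gerber \cite{G} and Azcue and Muler \cite{AM}. For spectrally negative L\'evy processes, Avram et al.\ \cite{APP} construct the bands one after another from a sequence of auxiliary control problems.

In the dual model all jumps of the surplus are upwards. Avanzi et al.\ \cite{AGS} found the best barrier for compound Poisson gains, and Bayraktar et al.\ \cite{BKY} proved that a barrier is optimal for spectrally positive L\'evy processes. Moreno-Franco et al.\ \cite{MPS} recently added a concave payoff at an exponential horizon and showed that a liquidation threshold may then be needed too. Less is known when the coefficients depend on the surplus. Zhu \cite{Z} and Boxma et al.\ \cite{BFP} evaluate given barrier strategies. Marciniak and Palmowski \cite{MP}, whose paper is our starting point, let the cost rate $p$ depend on the surplus. They obtain optimality of a barrier from the condition $p'+q>0$ and conjecture that it fails for some costs. For diffusions, Shreve et al.\ \cite{SLG} treat the corresponding case $\mu'\le q$, and Saarinen \cite{Sa} characterizes the models in which a barrier is optimal. The optimality results in this paragraph all verify a candidate with one or two free boundaries.

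We solve the problem without a candidate. The mean drift $\mu$, the volatility and the measure of the upward jumps may all depend on the level, and the jumps may have infinite variation. We require local conditions of Lipschitz type, that the surplus can move downwards from every level, and that $\mu(x)-qx\to-\infty$ (Assumption \ref{A}). Strategies are taken in the weak sense, and an amount $\theta\in\R$ is received at ruin. Our main result, Theorem \ref{T:main}, gives one locally Lipschitz function $\gamma$ such that, for every $\theta$, it is optimal to
\[
\text{retain the surplus on }\{\gamma>c\}\text{ and pay dividends at all other levels.}
\]
The index $\gamma(x)$ is determined by the coefficients on $[x,\infty)$. The remaining coefficients and the amount $\theta$ affect the decision at $x$ only through the threshold $c$, which is the root of a monotone scalar equation. For instance, consider the problem of \cite{MP} with $q>0$ and any positive, locally Lipschitz cost $p$. Its value is $x+\int_0^xw_c(y)\,dy$, where $w_c$ has bounded support and
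\[
p(x)w_c(x)=\Big(\lambda\E C_1-p(x)-qx-c+\int_x^\infty\big(q+\lambda\p(C_1>y-x)\big)w_c(y)\,dy\Big)^+,\qquad c=q\int_0^\infty w_c(y)\,dy.
\]
Here $\lambda$ is the rate of the gains and $C_1$ is their generic size.

The index also counts the bands (Theorem \ref{T:count}). Their number is finite for almost every $\theta$. If the jump measure does not depend on the level, the integral of this number over the thresholds above any given one is bounded in terms of $\mu$ and $q$ alone. In the model of \cite{MP} the number is always finite for analytic data, whereas a $C^\infty$ cost can produce infinitely many bands. This example confirms the conjecture of \cite{MP}.

Several ideas come from earlier work. Defining an index through a terminal reward, and expressing it as a maximal ratio, is the method of Gittins \cite{Gi} and Whittle \cite{W}. Sexton \cite{Se} relates such indices to singular control problems with convex costs. Wijngaard and Stidham \cite{WS} solve skip-free Markov decision problems by a one-directional recursion and a scalar search, and our equation is a continuous counterpart of that scheme. The smoothing step in Lemma \ref{L:inner} follows Krylov \cite{K}. The main analytic step here is a Lipschitz estimate, Lemma \ref{L:lip}, which covers bounded variation, infinite variation and degenerate diffusion at once.

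Section \ref{S:model} describes the model and Section \ref{S:back} defines the index. Section \ref{S:main} states the results on optimal strategies. Examples follow in Section \ref{S:ex}, and the proofs are collected in Section \ref{S:proofs}.

\section{The Dual Model}\label{S:model}

Without dividends, the surplus has the generator
\[
\cA f(x)=a(x)f''(x)+\mu(x)f'(x)+\int_0^\infty\big(f(x+z)-f(x)-zf'(x)\big)\,\nu(x,dz),\qquad x\ge0,
\]
where $a\ge0$ and $\nu$ is a Borel kernel on $(0,\infty)$ with $\int(z\wedge z^2)\,\nu(x,dz)<\infty$. We fix a discount rate $q>0$ and write
\[
\bnu(x,y):=\nu(x,(y,\infty)),\qquad \phi(x):=\mu(x)-qx.
\]
Thus $\phi$ is the mean profit rate net of interest on the retained capital. The following conditions hold throughout the paper.

\begin{assumption}\label{A}\leavevmode
\begin{itemize}
\item[(A1)] The functions $\mu$ and $\sqrt a$ are locally Lipschitz on $[0,\infty)$, and for every $M<\infty$,
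\[
\omega_M(\eps):=\sup_{0\le x<x'\le M}\frac1{x'-x}\int_0^\infty(y\wedge\eps)\,|\bnu(x',y)-\bnu(x,y)|\,dy\longrightarrow0\quad\text{as }\eps\downarrow0.
\]
\item[(A2)] For every $x\ge0$, either $a(x)>0$ or $\mu(x)<\int z\,\nu(x,dz)\le\infty$.
\item[(A3)] $\phi(x)\to-\infty$ as $x\to\infty$.
\end{itemize}
\end{assumption}

Condition (A2) says that the L\'evy process with coefficients frozen at $x$ is not a subordinator. Since $\omega_M(1)\le\omega_M(\eps)/\eps$ for $\eps\le1$, the map $x\mapsto\bnu(x,\cdot)$ is locally Lipschitz into $L^1((y\wedge1)dy)$. For examples, take a measure $\Pi$ with $\int(z\wedge z^2)\,\Pi(dz)<\infty$ and a locally Lipschitz $g>0$. By dominated convergence, the jump condition in (A1) holds if $\nu(x,\cdot)=g(x)\Pi$, and also if $\nu(x,\cdot)$ is the image of $\Pi$ under $z\mapsto g(x)z$.

A model is of \emph{Poisson type} if $a=0$, the total mass of $\nu(x,\cdot)$ is locally bounded, and $x\mapsto\bnu(x,\cdot)$ is locally Lipschitz into $L^1(dy)$. Between gains the surplus then decreases at the cost rate $p(x):=\int z\,\nu(x,dz)-\mu(x)$. The main example is the model of \cite{MP},
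\begin{equation}\label{dual}
R_t=x-\int_0^tp(R_s)\,ds+\sum_{k=1}^{N(t)}C_k,
\end{equation}
with a Poisson process $N$ of rate $\lambda>0$ and independent i.i.d.\ gains $C_k>0$ of finite mean. It satisfies Assumption \ref{A} whenever $p$ is positive and locally Lipschitz on $[0,\infty)$.

A \emph{strategy} $\pi$ from $x\ge0$ consists of a filtered probability space satisfying the usual conditions and adapted c\`adl\`ag processes $Y$ (income) and $L$ (dividends) with the following properties.
\begin{itemize}
\item $Y_0=L_{0-}=0$, the process $L$ is nondecreasing, and $X:=x+Y-L\ge0$.
\item $Y$ and $L$ are constant after the ruin time $\sigma:=\inf\{t\ge0:X_t=0\}$.
\item $Y_t-\int_0^{t\wedge\sigma}\mu(X_s)\,ds$ is a local martingale. Its continuous part has quadratic variation $2\int_0^{t\wedge\sigma}a(X_s)\,ds$, and its jump measure has compensator $\I_{\{s\le\sigma\}}\nu(X_{s-},dz)\,ds$.
\end{itemize}
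A dividend may be paid at the instant of a gain. For $\theta\in\R$ we put
\[
v_\pi(x;\theta):=\E\Big[\int_{[0,\sigma]}e^{-qt}\,dL_t+\theta e^{-q\sigma}\Big],\qquad v(x;\theta):=\sup_\pi v_\pi(x;\theta).
\]
The classical problem is the case $\theta=0$.

\section{The Backward Equation}\label{S:back}

Let $\cW$ be the set of Lipschitz functions with bounded support, defined on $[0,\infty)$ unless another half-line is specified. Put $\cH w:=aw'+\cJ w$, where
\[
\cJ w(x):=\mu(x)w(x)+\int_0^\infty\big(w(x+y)-w(x)\big)\bnu(x,y)\,dy+q\int_x^\infty w(y)\,dy.
\]
By (A1), $\cJ w$ is continuous whenever $w$ is bounded, integrable and Lipschitz. If $w\in\cW$, $c\in\R$ and $V(x)=x+c/q-\int_x^\infty w(y)\,dy$, then Fubini's theorem gives
\begin{equation}\label{AH}
V'=1+w,\qquad(\cA-q)V=\cH w+\phi-c.
\end{equation}
We therefore study the \emph{backward equation}
\begin{equation}\label{back}
\max\{\cH w+\phi-c,\,-w\}=0\quad\text{a.e.}
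\end{equation}
It is essential that $V$ is normalized at infinity and not at zero. With this choice $\cH w(x)$ involves only levels $y\ge x$, and each level $y>x$ enters with the positive weight
\[
k(x,y):=q+\bnu(x,y-x).
\]

\begin{theorem}\label{T:back}
For every $c\in\R$, equation \eqref{back} has a unique solution $w_c\in\cW$. Define
\[
V_c(x):=x+\frac cq-\int_x^\infty w_c(y)\,dy,\qquad \gamma(x):=\sup\{c:w_c(x)>0\}.
\]
\begin{itemize}
\item[(i)] The map $c\mapsto V_c(x)$ is an increasing bijection of $\R$. It is locally Lipschitz, uniformly in $x$.
\item[(ii)] The function $\gamma$ is locally Lipschitz, $\gamma(x)$ depends only on $q$ and the coefficients on $[x,\infty)$, and
\begin{equation}\label{sandwich}
\phi(x)\le\gamma(x)\le\max_{y\ge x}\phi(y).
\end{equation}
\item[(iii)] For every $c$, the set $B_c:=\{x\ge0:\gamma(x)>c\}$ equals $\{w_c>0\}$.
\end{itemize}
\end{theorem}

We call $\gamma$ the \emph{dividend index}. In a model of Poisson type, \eqref{back} is the Volterra equation
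\begin{equation}\label{volt}
p(x)w(x)=\Big(\phi(x)-c+\int_x^\infty k(x,y)w(y)\,dy\Big)^+,
\end{equation}
which is solved by Picard iteration from $w=0$. A general model will be approximated by models of Poisson type. The \emph{$n$th model} has the same $\mu$, no diffusion part, and the jump tails
\begin{equation}\label{approx}
\bnu_n(x,y):=\bnu(x,y+1/n)+2n^2a(x)\I_{\{y<1/n\}}.
\end{equation}
We will see that its cost rate $p_n$ is positive on any given compact interval once $n$ is large.

The next result expresses $\gamma(x)$ as the largest of a family of weighted averages of $\phi$.

\begin{theorem}\label{T:ratio}
Fix $x\ge0$ and $M>x$ with $\max_{[M,\infty)}\phi<\phi(x)$. In a model of Poisson type define, for Borel sets $B\subset[0,M]$,
\[
Q_Bf(z):=\int_{B\cap(z,M]}\frac{k(z,y)}{p(y)}f(y)\,dy,\qquad G_B:=\sum_{j\ge0}Q_B^{\,j}.
\]
Then
\begin{equation}\label{ratio}
\gamma(x)=\max_B\frac{G_B\phi(x)}{G_B1(x)},
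\end{equation}
and the maximum is attained at $B=\{\gamma>\gamma(x)\}$. In a general model, $\gamma(x)$ is the limit of the right-hand side of \eqref{ratio} computed in the $n$th model.
\end{theorem}

\section{Optimal Dividend Strategy}\label{S:main}

\subsection{HJB equations}
By \eqref{AH}, each $V_c$ solves the Hamilton--Jacobi--Bellman equation $\max\{(\cA-q)V,1-V'\}=0$ almost everywhere. The next theorem measures how far a strategy falls short of $V_c$.

\begin{theorem}[Verification Theorem]\label{T:ver}
Let $c\in\R$ and $\theta=V_c(0)$. There is a Borel version of $w_c'$ for which $S:=-(\cA-q)V_c$ is nonnegative everywhere and vanishes on $\overline{B_c}$. For a strategy $\pi$ from $x$, put
\[
\Gamma_t:=\int_0^{t\wedge\sigma}S(X_s)\,ds+\int_0^tw_c(X_s)\,dL^{\rm cont}_s+\sum_{0\le s\le t}\int_{X_s}^{X_s+\Delta L_s}w_c(y)\,dy,
\]
where $L^{\rm cont}$ is the continuous part of $L$. Then
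\begin{equation}\label{ver}
v_\pi(x;\theta)+\E\int_{[0,\sigma]}e^{-qt}\,d\Gamma_t\le V_c(x),
\end{equation}
with equality if $X$ is bounded.
\end{theorem}

\subsection{Band strategies}

\begin{definition}
Let $B$ be a bounded, relatively open subset of $[0,\infty)$. Its connected components are called \emph{bands}. A strategy is a \emph{band strategy for $B$} if, almost surely,
\begin{itemize}
\item[(B1)] $X_t\in\overline B$ for all $t<\sigma$;
\item[(B2)] $\int_0^\infty\I_B(X_t)\,dL_t^{\rm cont}=0$, and $(X_t,X_t+\Delta L_t)\cap B=\emptyset$ for all $t\ge0$.
\end{itemize}
\end{definition}

The set $B=[0,\beta)$ gives the barrier strategy at $\beta$, and $B=\emptyset$ gives immediate liquidation. We can now state the main result.

\begin{theorem}[Index Theorem]\label{T:main}
Let Assumption \ref{A} hold. Given $\theta\in\R$, let $c$ be the unique root of
\[
\frac cq-\int_0^\infty w_c(y)\,dy=\theta.
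\]
Then
\[
v(x;\theta)=V_c(x)=\theta+x+\int_0^xw_c(y)\,dy,\qquad x\ge0.
\]
In particular, $v(\cdot\,;\theta)$ has a Lipschitz derivative. From every $x$ there exists a band strategy for $B_c=\{\gamma>c\}$, and every such strategy is optimal. Conversely, every optimal strategy satisfies {\rm(B2)} for $B_c$. In the model \eqref{dual}, the band strategy can be constructed on the given probability space, adapted to the filtration of the gains.
\end{theorem}

The rule also has a description in terms of excursions of the surplus. For $0\le\ell<x$, consider strategies from $x$ for which the ruin level is $\ell$ instead of $0$, the surplus is bounded, and $\p(\sigma>0)>0$. Denote this class by $\Pi_{\ell,x}$.

\begin{corollary}\label{C:exc}
For every $\ell\ge0$,
\[
I(\ell):=\lim_{x\downarrow\ell}\ \sup_{\pi\in\Pi_{\ell,x}}\frac{\E\int_0^\sigma e^{-qt}\phi(X_t)\,dt}{\E\int_0^\sigma e^{-qt}\,dt}=\gamma(\ell)-q\int_\ell^\infty w_{\gamma(\ell)}(y)\,dy.
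\]
With $\theta$ and $c$ as in Theorem \ref{T:main}, we have $\ell\in B_c$ if and only if $I(\ell)>q\big(v(\ell;\theta)-\ell\big)$.
\end{corollary}

So the surplus is retained at $\ell$ when the best average net profit over an excursion above $\ell$ exceeds the interest on the goodwill $v(\ell;\theta)-\ell$.

\subsection{The number of bands}
Let $b(c)\le\infty$ be the number of bands of $B_c$, and let $x_c:=\sup\{x:\phi(x)>c\}$, with $\sup\emptyset=0$.

\begin{theorem}\label{T:count}\leavevmode
\begin{itemize}
\item[(i)] For every $c$,
\[
\int_c^\infty b(u)\,du=\int_{B_c}(\gamma'(x))^-\,dx<\infty.
\]
\item[(ii)] The strategy of Theorem \ref{T:main} has finitely many bands for almost every $\theta$. For $\theta=0$, this holds in the model with coefficients evaluated at $\ell+x$ in place of $x$, for almost every $\ell\ge0$.
\item[(iii)] For every $\theta$, band strategies with at most $n$ bands attain $v(\cdot\,;\theta)$ up to a uniform error $O(1/n)$.
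\item[(iv)] Suppose that $x\mapsto\bnu(x,y-x)$ is nondecreasing on $[0,y)$ for each $y$, as it is when $\nu$ does not depend on $x$. Then $(\gamma')^-\le(\phi')^-$ a.e., and
\[
\int_c^\infty b(u)\,du\le\int_0^{x_c}\big(q-\mu'(x)\big)^+dx.
\]
\item[(v)] In the model \eqref{dual}, suppose that $p$ and $y\mapsto\p(C_1>y)$ extend analytically to a neighbourhood of $[0,\infty)$. (The second condition holds for phase-type gains.) Then $b(c)<\infty$ for every $c$.
\end{itemize}
\end{theorem}

\section{Examples}\label{S:ex}

\textit{Example 1.} Suppose that $\mu'\le q$ a.e.\ on $[0,\infty)$. Then $\gamma=\phi$ by \eqref{sandwich}, so a barrier strategy is optimal for every volatility and jump kernel allowed by Assumption \ref{A}. In the model \eqref{dual} the condition reads $p'+q\ge0$. (The corresponding condition in \cite{MP} is stated only below the barrier, but the proof there uses it above the barrier as well.)

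For constant coefficients, put $\psi(\alpha)=a\alpha^2-\mu\alpha+\int(e^{-\alpha z}-1+\alpha z)\,\nu(dz)$. Let $Z^{(q)}$ be the usual scale function, so that $Z^{(q)}-1$ vanishes on $(-\infty,0]$ and has Laplace transform $q/(\alpha(\psi(\alpha)-q))$. Let $\beta=(\mu-c)/q$. On functions of $\beta-x$ that vanish for $x\ge\beta$, the operator $\cH$ multiplies the Laplace transform by $-(\psi(\alpha)-q)/\alpha$. Hence $w_c(x)=Z^{(q)}(\beta-x)-1$. For $\theta=0$ and $\mu>0$ the scalar equation becomes $\int_0^\beta Z^{(q)}(y)\,dy=\mu/q$, which is the formula of \cite{BKY}.

\medskip
\textit{Example 2.} We show that the exceptional sets in Theorem \ref{T:count}(ii) can be nonempty, and that smoothness of $p$ is not enough in (v). Consider \eqref{dual} with any $\lambda$, $q$ and gain law. Let $B\ne\emptyset$ be relatively open in $[0,\infty)$, with $\sup B<\lambda\E C_1/q$.

Choose a $C^\infty$ function $w\ge0$ with $\{w>0\}=B$, so small that $V(x):=x+\int_0^xw(y)\,dy$ satisfies $qV(\sup B)<\lambda\E C_1$. Then choose a $C^\infty$ function $S\ge0$ with $\{S=0\}=\overline B$ and $S>qV-\lambda\E C_1$ everywhere. The cost
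\[
p(x):=\frac{\lambda\E[V(x+C_1)-V(x)]-qV(x)+S(x)}{1+w(x)}
\]
is smooth and positive, and $(\cA-q)V=-S$. By \eqref{AH} and uniqueness, $w=w_c$ with $c=q\int_0^\infty w(y)\,dy$. Therefore $v(\cdot\,;0)=V$ and $B_c=B$, which may have infinitely many bands.

If $\overline B\neq[0,\sup B]$, no barrier is optimal from $x=\sup B$. A barrier below $x$ violates (B2) at time zero. Under any other barrier the surplus drifts through $\{S>0\}$ with positive probability, so \eqref{ver} gives a strict loss. When $0\in B$, we may take $w$ with a strict maximum at $0$. Then $p(0)<\lambda\E C_1$, and the hypotheses under which \cite{MP} asserts the existence of its candidate barrier are satisfied. This is the situation conjectured there.

\section{Appendix}\label{S:proofs}

\subsection{Additional facts}\label{S:add}
Fix $c_0\in\R$ and any $M>0$ such that $\phi\le c_0$ on $[M,\infty)$. We work with thresholds $c\ge c_0$, which is no restriction since $c_0$ is arbitrary. Let $K>0$ be a Lipschitz constant of $\mu$, $\phi$ and $\sqrt a$ on $[0,M+1]$, and let $\omega:=\omega_{M+1}$.

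For $\alpha>0$ we have $\cH(e^{-\alpha\,\cdot})(x)=-\kappa(x,\alpha)e^{-\alpha x}$, where
\[
\kappa(x,\alpha):=\alpha a(x)-\mu(x)+\int_0^\infty(1-e^{-\alpha y})\bnu(x,y)\,dy-\frac q\alpha.
\]
This function is continuous in $x$ and increasing in $\alpha$. By (A2), its limit as $\alpha\to\infty$ lies in $(0,\infty]$. Compactness gives $\alpha_0,\eta>0$ with $\kappa(\cdot,\alpha_0)\ge2\eta$ on $[0,M+1]$. Fix $\alpha\ge2\alpha_0$ so large that
\begin{equation}\label{alpha}
(K+4K^2)/\alpha+\omega(1/\alpha)\le\eta/4.
\end{equation}
Write $\xi(x):=e^{-\alpha x}$ and $\kappa:=\kappa(\cdot,\alpha)$. Then $\kappa\ge2\eta+\alpha a/2$ on $[0,M+1]$.

The $n$th model is of Poisson type. Indeed, $\bnu(x,1/n)\le2n^2\int_0^{1/n}y\bnu(x,y)\,dy$ is locally bounded, and the Lipschitz property follows from $1\le n(y\wedge1)$ for $y\ge1/n$. Denote its objects by $\cH_n$, $\kappa_n$, $p_n$. By Dini's theorem,
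\begin{equation}\label{dini}
\sup_{x\le M+1}\int_0^\infty(y\wedge1)\big(\bnu(x,y)-\bnu(x,y+1/n)\big)\,dy\longrightarrow0.
\end{equation}
Since $2n^2\int_0^{1/n}y\,dy=1$, it follows that $\cH_nu\to\cH u$ uniformly on $[0,M+1]$ for $u\in\cW\cap C^1$ and for $u=\xi$. From now on $n$ is so large that
\begin{equation}\label{kappan}
p_n\ge\kappa_n\ge\eta+\alpha a/2\quad\text{on }[0,M+1].
\end{equation}
With $K_0:=e^{\alpha M}/\eta$, both $K_0\kappa\xi$ and $K_0\kappa_n\xi$ are at least $1$ on $[0,M]$.

\begin{lemma}\label{L:max}
Let $\ell\ge0$ and $\eps\ge0$, and let $g,w,u\in\cW$ be functions on $[\ell,\infty)$.
\begin{itemize}
\item[(i)] If $g\le0$ on $[M,\infty)$ and $\cH g\ge-\eps\kappa\xi$ a.e.\ on $\{g>0\}$, then $g\le\eps\xi$.
\item[(ii)] Suppose that $w$ solves \eqref{back} on $[\ell,\infty)$ and vanishes on $[M,\infty)$. If $u\ge0$ and $\cH u+\phi\le c+\eps$ a.e.\ on $[\ell,M]$, then $w\le u+K_0\eps$.
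\end{itemize}
The same statements hold for $\cH_n$ and $\kappa_n$.
\end{lemma}

\begin{proof}
(i) Suppose that $m:=\max g/\xi>\eps$. The maximum is attained at some $x_0\in[\ell,M)$ with $g(x_0)>0$. The function $f:=g-m\xi$ satisfies $f\le0=f(x_0)$. Hence $\cJ f(x_0)\le0$, and $\{f'\le0\}$ has positive measure in every right neighbourhood of $x_0$. On the other hand,
\[
af'+\cJ f=\cH g+m\kappa\xi\ge(m-\eps)\eta\xi
\]
a.e.\ near $x_0$. This contradicts the continuity of $\cJ f$.

(ii) On $\{w>u\}$ we have $w>0$, so $\cH(w-u)\ge-\eps\ge-K_0\eps\kappa\xi$ a.e.\ there. Now apply (i).
\end{proof}

\begin{lemma}\label{L:lip}
For $c\ge c_0$, the backward equation of the $n$th model has a solution $w^n_c\in\cW$ that vanishes on $[M,\infty)$ and satisfies $|(w_c^n)'|\le2KK_0$ a.e.
\end{lemma}

\begin{proof}
Consider \eqref{volt} for the $n$th model on $[0,M]$, with $w=0$ beyond $M$. The kernel is bounded and $p_n\ge\eta$. So the $j$th iterate of the Picard map on $C[0,M]$ has Lipschitz constant at most $\mathrm{const}^j/j!$, and there is a fixed point $w$. Since $\phi\le c$ on $[M,\infty)$, we have $w(M)=0$, and the extension by zero solves the backward equation everywhere.

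The function $w$ is Lipschitz. Indeed, $p_n$ and $\phi$ are Lipschitz on $[0,M]$, and so is the map $x\mapsto\bnu_n(x,\cdot-x)\I_{(x,\infty)}$ into $L^1$, because the tails are bounded and monotone. Thus
\[
D:=\operatorname{ess\,sup}|w'|/\xi<\infty.
\]
It remains to bound $D$ independently of $n$ and $c$.

Let $0<\delta\le1$ with $K^2\delta\le\eta/4$, and put $w^\delta:=w(\cdot+\delta)$. Let $\Delta$ denote the increment of a coefficient from $x$ to $x+\delta$. For $x\in[0,M]$,
\begin{align}
r(x)&:=(\cH_nw+\phi)(x+\delta)-(\cH_nw^\delta+\phi)(x)\notag\\
&=\Delta\phi+w^\delta(x)\Delta\mu+\int_0^\infty\big(w^\delta(x+y)-w^\delta(x)\big)\Delta\bnu_n(y)\,dy.\label{rem}
\end{align}
We have $|w^\delta(x)|\le D\xi(x)/\alpha$ and $|w^\delta(x+y)-w^\delta(x)|\le D\xi(x)(y\wedge\alpha^{-1})$. Moreover, by \eqref{approx},
\[
\int_0^\infty(y\wedge\alpha^{-1})|\Delta\bnu_n(y)|\,dy\le\delta\,\omega(1/\alpha)+|\Delta a|,
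\]
and
\[
|\Delta a|\le\delta\big(2K\sqrt{a(x)}+K^2\delta\big)\le\delta\Big(\frac{\alpha a(x)}4+\frac{4K^2}\alpha+\frac\eta4\Big).
\]
Together with \eqref{alpha} and \eqref{kappan}, these bounds give
\[
|r|\le K\delta+D\delta\xi\Big(\frac\eta2+\frac{\alpha a}4\Big)\le\delta\Big(KK_0+\frac D2\Big)\kappa_n\xi.
\]
Where $w^\delta(x)>w(x)$, the function $\cH_nw+\phi$ equals $c$ at $x+\delta$ and is at most $c$ at $x$. So $\cH_n(w^\delta-w)\ge-r$ there. In the same way, $\cH_n(w-w^\delta)\ge r$ where $w>w^\delta$. Lemma \ref{L:max}(i) yields $|w^\delta-w|\le\delta(KK_0+D/2)\xi$. Letting $\delta\downarrow0$, we get $D\le KK_0+D/2$, which proves the bound.
\end{proof}

\subsection{Proof of Theorem \ref{T:back}}
\emph{Existence and uniqueness.} By Lemma \ref{L:lip}, a subsequence of $(w^n_c)$ converges uniformly to some $w\ge0$, which is $2KK_0$-Lipschitz and vanishes on $[M,\infty)$. The functions
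\[
d_n(x):=2n^2\int_0^{1/n}\big(w_c^n(x+y)-w_c^n(x)\big)\,dy
\]
are uniformly bounded and converge to $w'$ as distributions, hence weakly-$*$ in $L^\infty(0,M)$. By dominated convergence, $\cH_nw_c^n-ad_n\to\cJ w$ boundedly and pointwise on $[0,M]$. So $\cH_nw^n_c\to\cH w$ weakly-$*$, and $\cH w+\phi\le c$ a.e. On a compact subset of $\{w>0\}$ we have $w_c^n>0$ for large $n$, so equality holds a.e.\ there. Thus $w$ solves \eqref{back}.

Uniqueness, on any half-line $[\ell,\infty)$, follows from Lemma \ref{L:max}(ii) with $\eps=0$, since $M$ may be chosen beyond the supports of two given solutions. Consequently the whole sequence $w_c^n$ converges uniformly to $w_c$. Also, the restriction of $w_c$ to $[\ell,\infty)$ depends only on $q$ and the coefficients there.

\emph{Dependence on $c$.} Lemma \ref{L:max}(ii) gives
\begin{equation}\label{lipc}
0\le w_c-w_{c'}\le K_0(c'-c),\qquad c_0\le c\le c',
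\end{equation}
and the same for $w^n_c$. Hence $(c'-c)/q\le V_{c'}-V_c\le(1/q+K_0M)(c'-c)$, which proves (i). Part (iii) follows because $c\mapsto w_c(x)$ is continuous and nonincreasing.

\emph{Bounds on $\gamma$.} Lemma \ref{L:max}(ii) with $u=0$ and $\ell=x$ gives the upper bound in \eqref{sandwich}. If $w_c(x)=0$, then $\{w_c'\ge0\}$ has positive measure in every right neighbourhood of $x$. By \eqref{back} and the continuity of $\cJ w_c$, we obtain
\begin{equation}\label{zero}
w_c(x)=0\quad\Longrightarrow\quad\phi(x)+\int_x^\infty k(x,y)w_c(y)\,dy\le c.
\end{equation}
This gives the lower bound.

\emph{Lipschitz continuity of $\gamma$.} Let $|\delta|\le1$ and $w_c^\delta:=w_c(\cdot+\delta)$. Repeat the computation \eqref{rem} for $\cH$, which adds the term $(w_c^\delta)'\Delta a$. By (A1) and the bound $|w_c'|\le2KK_0$, there is $K_1>0$, independent of $\delta$ and $c\ge c_0$, such that
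\begin{equation}\label{super}
\cH w_c^\delta+\phi\le c+K_1|\delta|\quad\text{a.e. on }[\delta^-,M].
\end{equation}
By Lemma \ref{L:max}(ii),
\begin{equation}\label{shift}
w_{c+K_1|x-y|}(x)\le w_c(y),\qquad x,y\ge0,\quad|x-y|\le1.
\end{equation}
Taking $c=\gamma(y)\vee c_0$ shows that $\gamma\vee c_0$ is $K_1$-Lipschitz. Since $\gamma\ge\phi$ and $c_0$ is arbitrary, $\gamma$ is locally Lipschitz. \qed

\medskip
We will also need to approximate $w_c$ from below.

\begin{lemma}\label{L:inner}
For every $c\ge c_0$ there are $c_n\ge c$, with $c_n\to c$, such that $w^n_{c_n}\le w_c$ for large $n$ and $w^n_{c_n}\to w_c$ uniformly.
\end{lemma}

\begin{proof}
Let $0<\eps\le1$ and let $\chi$ be a smooth probability density supported in $(0,\eps)$. Put $u:=\int w^\delta_{c+K_1\eps}\,\chi(\delta)\,d\delta$. Then $u\in\cW\cap C^1$, and $0\le u\le w_c$ by \eqref{lipc} and \eqref{shift}. By \eqref{super}, $\cH u+\phi\le c+2K_1\eps$ on $[0,M]$. For large $n$ we therefore have $\cH_nu+\phi\le c+3K_1\eps$ on $[0,M]$, and Lemma \ref{L:max}(ii) gives $w^n_{c+3K_1\eps}\le u\le w_c$. Now let $\eps$ tend to zero sufficiently slowly with $n$. The uniform convergence follows from \eqref{lipc} for $w^n_c$.
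\end{proof}

\subsection{Proof of Theorem \ref{T:ratio}}
Take $c_0:=\max_{[M,\infty)}\phi<\phi(x)$. In a model of Poisson type, $Q_B$ is a Volterra operator with a bounded kernel. So the series $G_B$ converges on bounded Borel functions on $[0,M]$, is a positive operator, and inverts $\mathrm{Id}-Q_B$. For $c\ge c_0$ let
\begin{equation}\label{hc}
h_c(z):=\phi(z)-c+\int_z^Mk(z,y)w_c(y)\,dy.
\end{equation}
By \eqref{volt}, $pw_c=h_c^+$. Hence $h_c\ge\phi-c+Q_Bh_c$, with equality for $B=B_c$. Applying $G_B$, we get
\[
h_c(x)=\max_B\big(G_B\phi(x)-c\,G_B1(x)\big).
\]
The left side is continuous in $c$, and it is positive exactly when $c<\gamma(x)$. So it vanishes at $c=\gamma(x)$, which proves \eqref{ratio} and identifies a maximizer.

In the $n$th model the same argument shows that the maximal ratio is $\gamma_n(x):=\sup\{c\ge c_0:w^n_c(x)>0\}$. The convergence $w_c^n\to w_c$ gives $\liminf\gamma_n(x)\ge\gamma(x)$. Lemma \ref{L:inner} with $c=\gamma(x)$ gives $\limsup\gamma_n(x)\le\gamma(x)$. \qed

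\subsection{Proof of the Verification Theorem \ref{T:ver}}
Write $w,V,B$ for $w_c,V_c,B_c$. We have $S=S_0-aw'$, where $S_0:=c-\phi-\cJ w$ is continuous. By \eqref{back}, $S\ge0$ a.e., and $S=0$ a.e.\ on $B$. Outside $B$ we have $w'=0$ and $S=S_0$ a.e.

Suppose that $y\in\overline B\setminus B$ and $S_0(y)>0$. Near $y$ we then have $w'>0$ a.e.\ on $B$, so $w$ is nondecreasing near $y$. Hence $y$ is the left endpoint of a band. There are at most countably many such points, so $S=0$ a.e.\ on $\overline B$. At a point where $a=0$, the asserted relations for $S$ follow by taking limits, since $w'$ is essentially bounded and $a$ and $S_0$ are continuous. The remaining exceptional points lie in a Borel null subset of $\{a>0\}$, on which we redefine $w':=S_0/a$. This gives the required version.

Extend $V$ linearly to the negative half-line. It\^o's formula holds for functions with a locally absolutely continuous derivative \cite[Theorem IV.71]{P}. By the occupation time formula, the choice of the version of $V''$ does not affect it. Split each jump of $X$ into the gain $\Delta Y$ followed by the payment $\Delta L$, and compensate the gains. Using $V'=1+w$, we obtain
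\[
e^{-q(t\wedge\sigma)}V(X_{t\wedge\sigma})+\int_{[0,t\wedge\sigma]}e^{-qs}(dL_s+d\Gamma_s)=V(x)+\mathcal M_t,
\]
where $\mathcal M$ is a local martingale starting from zero. Since $V\ge\theta$ on $[0,\infty)$, the left side is at least $-|\theta|$. So $\mathcal M$ is a supermartingale, and Fatou's lemma gives \eqref{ver}.

If $X$ is bounded, then so are $a(X)$ and $\int(z\wedge z^2)\,\nu(X,dz)$. As $V'$ is bounded, $\mathcal M$ is then the sum of a square integrable martingale and a martingale of integrable variation. Taking expectations and letting $t\to\infty$ gives equality. \qed

\medskip
The same computation with the identity function in place of $V$ shows that, for bounded $X$,
\begin{equation}\label{net}
\E\int_{[0,\sigma]}e^{-qt}\,dL_t=x-\E\big[e^{-q\sigma}X_\sigma;\sigma<\infty\big]+\E\int_0^\sigma e^{-qt}\phi(X_t)\,dt.
\end{equation}
The proof used only (A1) and \eqref{back}, so it applies to $w_c^n$ in the $n$th model. It also remains valid if, in the definition of a strategy, $\sigma$ is replaced by any stopping time $\rho$ with $X_\rho=0$ on $\{\rho<\infty\}$.

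\subsection{Proof of Theorem \ref{T:main}}
The root $c$ exists and is unique by Theorem \ref{T:back}(i). Theorem \ref{T:ver} gives $v\le V_c$. Under a band strategy for $B:=B_c$, the surplus is bounded and $\Gamma=0$, so its value is $V_c$. Once such a strategy is known to exist, \eqref{ver} forces $\Gamma=0$, and hence (B2), for every optimal strategy. It remains to prove existence.

\emph{Step 1: models of Poisson type.} Put
\[
T(x):=\int_{B\cap[0,x]}\frac{dy}{p(y)},\qquad\Phi_t(x):=\min\{y\ge0:T(y)\ge T(x)-t\}.
\]
The path $t\mapsto\Phi_t(x)$ is nonincreasing and right-continuous. It lies in $\overline B\setminus\{0\}$ for $t<T(x)$ and equals zero at time $T(x)$. A change of variables gives, for $t\le T(x)$,
\[
\Phi_t(x)=x-\int_0^tp(\Phi_s(x))\,ds-\mathrm{Leb}\big([\Phi_t(x),x]\setminus B\big).
\]
We take the last term as the dividend process. It is locally constant while the path is in $B$. The path jumps only across intervals on which $T$ is constant, and the interiors of these do not meet $B$. Thus (B2) holds.

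Let $X$ follow this path, let gains occur with intensity $\nu(X_{t-},dz)$, and after a gain $z$ restart the path from $X_{t-}+z$. The total intensity is bounded on $\overline B$, so this defines a band strategy. In the model \eqref{dual} we use the given gains. The construction needs $p>0$ only on $\overline B$.

\emph{Step 2: the general case.} Take $c_n$ from Lemma \ref{L:inner}. Let $(Y^n,L^n)$, with surplus $X^n$ and ruin time $\sigma_n$, be the strategy of Step 1 in the $n$th model for the set $\{w^n_{c_n}>0\}\subset B$. Put $V^n(x):=x+c_n/q-\int_x^\infty w^n_{c_n}(y)\,dy$, so that $V^n\to V_c$ uniformly. By \eqref{net} and the equality in \eqref{ver},
\begin{equation}\label{valn}
x+\E\int_0^{\sigma_n}e^{-qt}\phi(X^n_t)\,dt+V^n(0)\,\E e^{-q\sigma_n}=V^n(x).
\end{equation}

The processes $X^n$ take values in $[0,M]$, where $\mu$ and $\int(z\wedge z^2)\,\nu_n(\cdot,dz)$ are bounded uniformly in $n$. Separating small and large jumps, we find a constant $K_2$ such that
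\[
\E\sup_{s\le t}|Y^n_{\tau+s}-Y^n_\tau|\le K_2(t+\sqrt t)
\]
for all $n$, all $t$ and all bounded stopping times $\tau$. By Aldous' criterion \cite[Theorem VI.4.5]{JS}, $(Y^n)$ is tight in the Skorokhod space. Since $L_t^n\le x+Y^n_t$, the random measures $dL^n$ on $[0,\infty)$ are tight for vague convergence.

Pass to a subsequence and use Skorokhod's representation. We may then assume that $(Y^n,dL^n,\sigma_n)\to(Y,dL,\rho)$ almost surely, with $\rho\in[0,\infty]$. Put $X:=x+Y-L$. Almost surely, $Y^n_t\to Y_t$ and $X_t^n\to X_t$ for all but countably many $t$. By right-continuity, $X_t\in\overline B$ for $t<\rho$, while on $[\rho,\infty)$ the processes $Y,L$ are constant and $X=0$.

To identify the dynamics of $Y$, let
\[
\Psi(z,u):=iu\mu(z)-a(z)u^2+iu\int_0^\infty(e^{iuy}-1)\bnu(z,y)\,dy,\qquad u\in\R,
\]
and define $\Psi_n$ likewise in the $n$th model. The function $\Psi(\cdot,u)$ is continuous, and $\Psi_n(\cdot,u)\to\Psi(\cdot,u)$ uniformly on $[0,M]$ by \eqref{dini}. The processes
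\[
e^{iuY^n_t}-\int_0^{t\wedge\sigma_n}e^{iuY_s^n}\Psi_n(X^n_s,u)\,ds
\]
are martingales, uniformly bounded on bounded time intervals. Test their increments over $[t_1,t_2]$ against bounded continuous functions of finitely many variables $(Y^n_s,L^n_s,\sigma_n\wedge s)$ with $s\le t_1$. Choose all these times outside the countable set of fixed discontinuities of $(Y,L)$. Bounded convergence and right-continuity then show that
\[
e^{iuY_t}-\int_0^{t\wedge\rho}e^{iuY_s}\Psi(X_s,u)\,ds
\]
is a martingale in the usual augmentation of the filtration generated by $(Y_t,L_t,\rho\wedge t)$. In this filtration $\rho$ is a stopping time. By \cite[Theorem II.2.42]{JS}, the martingale property for all $u$ implies that $Y$ is a semimartingale with the characteristics given by $\Psi(X_s,\cdot)\I_{\{s\le\rho\}}ds$. So $(Y,L)$ satisfies the definition of a strategy with $\rho$ in place of $\sigma$.

Let $n\to\infty$ in \eqref{valn} and apply \eqref{net} to the limit. This gives
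\[
\E\Big[\int_{[0,\rho]}e^{-qt}\,dL_t+\theta e^{-q\rho}\Big]=V_c(x).
\]
By \eqref{ver}, with $\rho$ in place of $\sigma$, the process $\Gamma$ vanishes, and therefore (B2) holds. Stopping $(Y,L)$ at the first zero $\sigma\le\rho$ of $X$ yields a band strategy for $B$. \qed

\subsection{Proof of Corollary \ref{C:exc}}\label{S:cor}
The coefficients translated by $\ell$ satisfy Assumption \ref{A}. Their backward equation with threshold $c+q\ell$ is solved by $w_c(\ell+\cdot)$. By Theorem \ref{T:main}, $V_c$ is therefore the value function on $[\ell,\infty)$ when ruin occurs at $\ell$ and pays $V_c(\ell)$. It is attained by band strategies for $B_c\cap[\ell,\infty)$.

Put $J(c):=q(V_c(\ell)-\ell)$, an increasing continuous bijection of $\R$. Use \eqref{net} with $X_\sigma=\ell$ and the identity $e^{-q\sigma}=1-q\int_0^\sigma e^{-qt}dt$. We get
\[
\max_\pi\E\int_0^\sigma e^{-qt}\big(\phi(X_t)-J(c)\big)\,dt=\int_\ell^xw_c(y)\,dy,
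\]
where $\pi$ ranges over strategies from $x$ with ruin level $\ell$ and bounded surplus. The left side is positive exactly when the supremum of the ratios over $\Pi_{\ell,x}$ exceeds $J(c)$. The right side is positive exactly when $c<\max_{[\ell,x]}\gamma$. So the supremum equals $J(\max_{[\ell,x]}\gamma)$, which tends to $J(\gamma(\ell))$ as $x\downarrow\ell$. Finally, $\gamma(\ell)>c$ is equivalent to $J(\gamma(\ell))>J(c)$. \qed

\subsection{Proof of Theorem \ref{T:count}}
(i) The function $f:=\gamma\vee c$ is Lipschitz and is constant outside a compact set. The area formula states that
\[
\int g(x)|f'(x)|\,dx=\int\sum_{x:f(x)=u}g(x)\,du
\]
for Borel $g\ge0$. It follows that, for almost every $u>c$, the set $\{\gamma=u\}$ is a finite subset of $(0,\infty)$ on which $\gamma'$ exists and is nonzero. For such $u$, the right endpoints of the bands of $B_u$ are exactly the points of this set with $\gamma'<0$. Now take $g=\I_{\{f'<0\}}$.

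(ii) By (i), $\{c:b(c)=\infty\}$ is a null set. Its image under the locally Lipschitz map $c\mapsto V_c(0)$ is also null, which is the first claim.

For the second, let $c(\ell)$ solve $V_{c(\ell)}(\ell)=0$. By Section \ref{S:cor}, the translated problem has at most $b(c(\ell))$ bands. The function $c(\ell)$ is decreasing. For $\ell<\ell'$ in a bounded interval, Theorem \ref{T:back}(i) gives
\[
\ell'-\ell\le V_{c(\ell)}(\ell')=V_{c(\ell)}(\ell')-V_{c(\ell')}(\ell')\le\mathrm{const}\cdot\big(c(\ell)-c(\ell')\big).
\]
Hence the preimage of a null set under $\ell\mapsto c(\ell)$ is null.

(iii) Let $V_c(0)=\theta$ and $A:=1+\int_c^\infty b(u)\,du$. There is $c'\in(c,c+A/n)$ with $b(c')\le n$. Then $\theta':=V_{c'}(0)$ satisfies $0<\theta'-\theta=O(1/n)$. A band strategy $\pi$ for $B_{c'}$ has
\[
v_\pi(x;\theta)\ge v(x;\theta')-(\theta'-\theta)\ge v(x;\theta)-(\theta'-\theta).
\]

(iv) Let $x<x'$, and put $c:=\gamma(x')$ and $c':=c+\max_{[x,x']}\phi-\phi(x')$. Since $w_c(x')=0$, the function $u:=w_c\I_{[x',\infty)}$ belongs to $\cW$. On $(x',\infty)$ we have $\cH u+\phi\le c\le c'$ a.e. For $z\in[x,x')$, the monotonicity assumption and \eqref{zero} give
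\[
\cH u(z)+\phi(z)=\phi(z)+\int_{x'}^\infty k(z,y)w_c(y)\,dy\le\phi(z)+c-\phi(x')\le c'.
\]
By Lemma \ref{L:max}(ii), $w_{c'}(x)\le u(x)=0$. Therefore
\[
\gamma(x)-\gamma(x')\le\max_{[x,x']}\phi-\phi(x')\le\int_x^{x'}(\phi'(y))^-\,dy,
\]
so $(\gamma')^-\le(\phi')^-=(q-\mu')^+$ a.e. The integral bound follows from (i), because \eqref{sandwich} gives $B_c\subset[0,x_c]$ for every $c$.

(v) Take $M$ with $\phi\le c$ on $[M,\infty)$, and define $h:=h_c$ on $[0,M]$ by \eqref{hc}. Then $w_c=h^+/p$ and $B_c=\{h>0\}$. Let $\tilde k$ be the analytic extension of $y\mapsto q+\lambda\p(C_1>y)$. For $x_0\in[0,M]$, the function
\[
F(x):=\phi(x)-c+\int_{x_0}^M\tilde k(y-x)w_c(y)\,dy
\]
is analytic near $x_0$. For $x\in[0,M]$ close to $x_0$,
\[
|h(x)-F(x)|\le\mathrm{const}\cdot\Big|\int_{x_0}^x|h(y)|\,dy\Big|.
\]
If $F$ vanishes identically, Gronwall's inequality gives $h=0$ near $x_0$. Otherwise $F(x)\sim d(x-x_0)^j$ for some $d\ne0$ and some integer $j\ge0$. Gronwall's inequality then gives $h=O(|x-x_0|^j)$, and hence $h-F=O(|x-x_0|^{j+1})$. In both cases $h$ has constant sign on each side of $x_0$, close to $x_0$. By compactness of $[0,M]$, the set $B_c$ has finitely many components. \qed

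\begin{thebibliography}{99}

\bibitem{AGS} B.~Avanzi, H.~U.~Gerber and E.~S.~W.~Shiu, Optimal dividends in the dual model, \emph{Insurance Math. Econom.} 41 (2007), 111--123.

\bibitem{APP} F.~Avram, Z.~Palmowski and M.~R.~Pistorius, On Gerber--Shiu functions and optimal dividend distribution for a L\'evy risk process in the presence of a penalty function, \emph{Ann. Appl. Probab.} 25 (2015), 1868--1935.

\bibitem{AM} P.~Azcue and N.~Muler, Optimal reinsurance and dividend distribution policies in the Cram\'er--Lundberg model, \emph{Math. Finance} 15 (2005), 261--308.

\bibitem{BKY} E.~Bayraktar, A.~E.~Kyprianou and K.~Yamazaki, On optimal dividends in the dual model, \emph{ASTIN Bull.} 43 (2013), 359--372.

\bibitem{BFP} O.~Boxma, E.~Frostig and Z.~Palmowski, A dual risk model with additive and proportional gains: ruin probability and dividends, arXiv:2012.00415.

\bibitem{dF} B.~de Finetti, Su un'impostazione alternativa della teoria collettiva del rischio, \emph{Trans. XVth Internat. Congress of Actuaries} 2 (1957), 433--443.

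\bibitem{G} H.~U.~Gerber, Entscheidungskriterien f\"ur den zusammengesetzten Poisson-Prozess, \emph{Mitt. Verein. Schweiz. Versicherungsmath.} 69 (1969), 185--228.

\bibitem{Gi} J.~C.~Gittins, Bandit processes and dynamic allocation indices, \emph{J. Roy. Statist. Soc. Ser. B} 41 (1979), 148--177.

\bibitem{JS} J.~Jacod and A.~N.~Shiryaev, \emph{Limit Theorems for Stochastic Processes}, 2nd ed., Springer, 2003.

\bibitem{K} N.~V.~Krylov, On the rate of convergence of finite-difference approximations for Bellman's equations with variable coefficients, \emph{Probab. Theory Related Fields} 117 (2000), 1--16.

\bibitem{MP} E.~Marciniak and Z.~Palmowski, On the optimal dividend problem in the dual model with surplus-dependent premiums, arXiv:1605.04584.

\bibitem{MPS} H.~A.~Moreno-Franco, J.-L.~P\'erez and I.~V.~Sindeeva, An optimal dividend problem with terminal value for the dual model under an exponential random horizon, arXiv:2612.36681.

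\bibitem{P} P.~E.~Protter, \emph{Stochastic Integration and Differential Equations}, 2nd ed., Springer, 2005.

\bibitem{Sa} H.~Saarinen, Barrier strategies in discounted and ergodic singular control problems, arXiv:2612.36739.

\bibitem{Se} J.~Sexton, On the role of Gittins index in singular stochastic control: semi-explicit solutions via the Wiener--Hopf factorisation, arXiv:1401.4109.

\bibitem{SLG} S.~E.~Shreve, J.~P.~Lehoczky and D.~P.~Gaver, Optimal consumption for general diffusions with absorbing and reflecting barriers, \emph{SIAM J. Control Optim.} 22 (1984), 55--75.

\bibitem{W} P.~Whittle, Multi-armed bandits and the Gittins index, \emph{J. Roy. Statist. Soc. Ser. B} 42 (1980), 143--149.

\bibitem{WS} J.~Wijngaard and S.~Stidham, Jr., Forward recursion for Markov decision processes with skip-free-to-the-right transitions, Part I: Theory and algorithm, \emph{Math. Oper. Res.} 11 (1986), 295--308.

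\bibitem{Z} L.~Zhu, A state-dependent dual risk model, arXiv:1510.03920.

\end{thebibliography}

\end{document}
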